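# LIMIT SETS OF A TOPKIS-VEINOTT METHOD WITH MODIFIED HESSIANS ON DEGENERATE POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi and Wei proved, with no constraint qualification, that the iterates of their variant of the Topkis-Veinott method converge if one accumulation point satisfies a strong second-order condition. We show that this condition cannot be traded for polynomial data, as it can under the Mangasarian-Fromovitz qualification. We run the method with constant weights and with the exact Hessian of the Fritz-John function, made positive definite by applying a fixed function $\varphi$ to its eigenvalues. Let $\varphi$ be positive, nonconstant and locally Lipschitz, and take any bounded orbit of a polynomial vector field of degree $\nu\ge1$. We construct a program with a linear objective, a compact feasible set and nonconvex constraints of degree at most $\nu+1$ on which the method, suitably started, takes only unit steps and is asymptotic to that orbit. In particular, for each such $\varphi$ there is a quadratically constrained program in nine variables on which every run from an open set of starting points accumulates on a whole circle. Cubic constraints produce the Lorenz attractor. If the weights and matrices may be chosen freely, then every nonempty compact connected subset of a ball occurs as the set of accumulation points on one quadratically constrained program, even with convergent matrices and convergent, arbitrarily large weights.

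**Key Words.** Feasible direction method, Fritz-John point, Hessian modification, nonconvergence, limit set.

**AMS subject classification.** 90C30, 90C55, 65K05, 37N40.

## 1. Introduction

This paper concerns the problem

$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le0,\ i\in I\},\tag{1.1}$$

where $I=\{1,\dots,m\}$ and all functions are polynomials. Put $I^0=I\cup\{0\}$.

A point $x\in X$ is a Fritz-John (FJ) point if there is a nonzero $u\ge0$ such that $u_if_i(x)=0$ for $i\in I$ and the *FJ function* $\sum_{i\in I^0}u_if_i$ is stationary at $x$. It is a Karush-Kuhn-Tucker (KKT) point if one can take $u_0>0$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x$ if no such $u$ has $u_0=0$.

The feasible direction method of Topkis and Veinott [16] finds FJ points without a constraint qualification. Birge, Qi and Wei [5] replaced its linear subproblem by a quadratic one, which contains a positive definite matrix $H_k$ and positive weights $c_i^k$. With the identity matrix and unit weights, this is the subproblem of Pironneau and Polak [13].

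Let $Z$ be the set of accumulation points of a bounded sequence of iterates. Under uniform bounds on the matrices and weights, it is proved in [5] that $Z$ consists of FJ points and is connected. Moreover, $Z$ is a single point if one of its points satisfies a strong second-order sufficiency condition, called the FJ1-SSOSC. For smooth data, this condition asks that the Hessian of the FJ function be positive definite, for every multiplier, on a cone of critical directions contained in $\{d\mid\nabla f_0(x)^Td=0\}$.

Since then, second-order conditions have been removed from many convergence theorems by means of the Łojasiewicz inequality [11]. Absil, Mahony and Andrews [1] did this for unconstrained descent methods with analytic data, and Attouch, Bolte and Svaiter [3] for a large class of methods with semialgebraic data. Bolte and Pauwels [7] proved convergence of several methods of SQP type on semialgebraic programs under qualification conditions. These results suggest two questions about the method of [5].

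(I) Can the FJ1-SSOSC be dropped for polynomial data, still with no constraint qualification?

(II) If not, how complicated can $Z$ be?

A first answer comes from a small problem.

**Example 1.1** Let $x=(p,y,z)\in\Re^N\times\Re\times\Re$, and let (P1) be the problem

$$\begin{array}{ll}\min&f_0(x):=z\\ \text{s.t.}&f_1(x):=zy-z^2\le0,\qquad f_2(x):=-zy-z^2\le0,\\ &f_3(x):=-z\le0,\qquad\quad\ \ f_4(x):=\|x\|^2-4\le0.\end{array}$$

It has the following properties.

(a1) Each point $(p,0,0)$ with $\|p\|\le1$ is a solution and a KKT point, and the MFCQ fails there.

(b1) At such a point, for every multiplier, the Hessian form of the FJ function vanishes on $\{d\mid\nabla f_0^Td=0\}$. Thus the semidefinite version of the FJ1-SSOSC holds.

(c1) Every nonempty compact connected set of such points equals $Z$ for some admissible weights and matrices (Theorem 6.1).

The weights and matrices in (c1) are chosen so as to steer the iterates. One could hope that the difficulty disappears when the weights are constant and $H_k$ is computed from the Hessian, as [5] intends. Our main result, Theorem 5.1, shows that it does not.

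A standard way to make a Hessian positive definite is to replace each eigenvalue $\lambda$ by a positive number $\varphi(\lambda)$, such as $\max\{\lambda,\delta\}$ or $\max\{|\lambda|,\delta\}$ [12, Section 3.4]. Take *any* nonconstant, positive, locally Lipschitz $\varphi$, any initial matrix, and any bounded orbit of a polynomial differential equation $\dot p=F(p)$. We construct a polynomial program, depending on these choices, on which the method carries out a perturbed Euler scheme for the equation. From a suitable starting point, $Z$ is exactly the $\omega$-limit set of the orbit.

Along these runs the objective decreases strictly, every unit step is accepted, and the matrices are bounded and uniformly positive definite. Each subproblem has a unique solution and unique multipliers, so the method makes no choices. If $F$ is linear, then the constraints are quadratic.

Earlier examples of nonconvergent iterates are of a different kind. The smooth examples in [1] and [8] are not analytic, and in Tao's examples for splitting methods [15] the data are fitted to a prescribed spiral. Dai's example for the BFGS method [9] is polynomial, but its accumulation points are not stationary and its matrices are not uniformly well conditioned. Kong's example [10] is semialgebraic, but concerns a stochastic method that does not enforce descent. We know of no earlier polynomial example for the method of [5].

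The idea of embedding arbitrary dynamics in an apparently restrictive class of systems goes back at least to Smale [14]; see [2] for an instance in game theory. Our passage from a perturbed Euler scheme to a true orbit is a shadowing argument of the kind used by Benaïm and Hirsch [4].

Section 2 states the algorithm. Section 3 constructs the programs, Section 4 analyzes one iteration, and Section 5 proves the main theorem. Section 6 treats Example 1.1.

We write $\|\cdot\|$ for the Euclidean norm and $E$ for an identity matrix. A variable used as a subscript, as in $d_p$ or $H_{pw}$, selects the corresponding block.

## 2. The algorithm

At a point $x$, put $\ell_0(d)=\nabla f_0(x)^Td$ and $\ell_i(d)=f_i(x)+\nabla f_i(x)^Td$ for $i\in I$.

**Algorithm 1** ([5]) The data are $\sigma,\rho\in(0,1)$, a point $x^1\in X$, a symmetric positive definite matrix $H_1$ and weights $c_i^1>0$. For $k=1,2,\dots$, do the following.

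Step 1: With $x=x^k$, find the solution $(d^k,v_k)$ of

$$\min\Big\{v+\tfrac12d^TH_kd\ \Big|\ \ell_i(d)\le c_i^kv,\ i\in I^0\Big\}.\tag{2.1}$$

Step 2: Stop if $(d^k,v_k)=0$.

Step 3: Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $x^k+td^k\in X$ and

$$f_0(x^k+td^k)-f_0(x^k)\le\sigma t\nabla f_0(x^k)^Td^k.$$

Step 4: Put $x^{k+1}=x^k+t_kd^k$. Choose positive weights $c_i^{k+1}$ and a symmetric positive definite $H_{k+1}$.

Eliminating $v$ from (2.1) leaves a strongly convex problem, so the solution is unique. It is characterized by the existence of multipliers $u=u^k\ge0$ with

$$H_kd+\sum_{i\in I^0}u_i\nabla f_i(x)=0,\quad\sum_{i\in I^0}c_i^ku_i=1,\quad\ell_i(d)\le c_i^kv,\quad u_i(\ell_i(d)-c_i^kv)=0.\tag{2.2}$$

If $f_0$ is linear, then Step 3 accepts $t=1$ whenever $x^k+d^k\in X$. The standing assumptions of [5] on the parameters are the following.

(A1) All weights $c_i^k$ lie in a compact subinterval of $(0,\infty)$.

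(A2) All eigenvalues of all $H_k$ lie in a compact subinterval of $(0,\infty)$.

The next proposition is a routine application of the technique of [1, 7]. We include it because it shows that a polynomial counterexample has to violate the MFCQ.

**Proposition 2.1** *Let the data be polynomial, and let (A1) and (A2) hold. If $\{x^k\}$ is infinite and bounded, and the MFCQ holds on $Z$, then $\{x^k\}$ converges.*

**Proof:** Let $f^*=\lim f_0(x^k)$ and $\delta_k=f_0(x^k)-f^*>0$. By (2.2) and Step 3,

$$r_k^2:=-v_k=(d^k)^TH_kd^k+\sum_{i\in I}u_i^k|f_i(x^k)|,\qquad\delta_k-\delta_{k+1}\ge\sigma c_0^kt_kr_k^2.$$

By the MFCQ, $r_k$ and $u_0^k$ cannot both tend to zero along a subsequence. So, for $k$ large and $r_k$ small, $u_0^k$ is bounded away from zero and the numbers $\eta_i^k=(u_i^k/u_0^k)^{1/2}$ are bounded. At $(x^k,\eta^k)$ the polynomial

$$L(x,\eta)=f_0(x)-f^*+\sum_{i\in I}\eta_i^2f_i(x)$$

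then satisfies $L=\delta_k+O(r_k^2)$ and $\nabla L=O(r_k)$.

The Łojasiewicz inequality gives $\theta\in[\frac12,1)$ such that $|L|^\theta=O(\|\nabla L\|)$ at the points of a given compact set where $|L|$ is small. Hence $\delta_k^\theta=O(r_k)$. This bound is trivial when $r_k$ is not small. Therefore

$$t_k\|d^k\|=O(t_kr_k)=O\big(\delta_k^{-\theta}(\delta_k-\delta_{k+1})\big),$$

which is summable. Q.E.D.

We now specify Step 4. Let $\varphi$ satisfy

(A3) $\varphi:\Re\to(0,\infty)$ is locally Lipschitz and not constant.

For a symmetric matrix $A$, let $\varphi(A)$ be the matrix obtained by applying $\varphi$ to the eigenvalues and keeping the eigenvectors.

**Algorithm 1($\varphi$)** This is Algorithm 1 with

$$c_i^k=1,\qquad H_{k+1}=\varphi\Big(\sum_{i\in I^0}u_i^k\nabla^2f_i(x^{k+1})\Big).\tag{2.3}$$

**Remark 2.1** Other constant weights $c_i$ reduce to this case. Running the method with these weights on the functions $c_if_i$ gives the same iterates and matrices as running (2.3) on the functions $f_i$.

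We shall use the following well-known estimate.

**Lemma 2.1** *If $\varphi$ has Lipschitz constant $L$ on an interval containing the eigenvalues of the symmetric matrices $A$ and $B$, then $\|\varphi(A)-\varphi(B)\|_F\le L\|A-B\|_F$ in the Frobenius norm.*

**Proof:** Take orthonormal bases with $Aa_i=\alpha_ia_i$ and $Bb_j=\beta_jb_j$. Then

$$a_i^T(\varphi(A)-\varphi(B))b_j=(\varphi(\alpha_i)-\varphi(\beta_j))a_i^Tb_j,\qquad a_i^T(A-B)b_j=(\alpha_i-\beta_j)a_i^Tb_j.$$

Square and sum over $i$ and $j$. Q.E.D.

## 3. A program for each vector field

In Sections 3-5 we fix $\varphi$ satisfying (A3), a radius $R>0$, and a polynomial map $F:\Re^N\to\Re^N$ of degree at most $\nu$, where $\nu\ge1$. We also fix a symmetric positive definite matrix $H_1$ of order $n=2N+5$. Write

$$F(p)=F(0)+G(p)p,$$

where $G$ is a polynomial matrix of degree at most $\nu-1$. The variables are

$$x=(p,w,y,z)\in\Re^N\times\Re^N\times\Re^4\times\Re.$$

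The components $y_j$ and the unit vectors $e_j$ of $\Re^4$ are indexed modulo 4.

The objective will be $z$, and it will decrease by about $z^2$ in each iteration. The vector $y$ acts as a clock: it stays close to $\varepsilon ze_1,\dots,\varepsilon ze_4$ in turn, so its steps have the larger order $z$. The vector $w$ is nearly zero and matters only through the Hessian, which couples $p$ to $w$ and $w$ to $y$. Applying $\varphi$ creates a direct coupling of $p$ to $y$, and each step of the clock then moves $p$ in the direction $F(p)$.

**The constants.** For $\lambda\ne0$ put $\chi(\lambda)=(\varphi(\lambda)-\varphi(0))/\lambda$. There are $\lambda_-<0<\lambda_+$ with $\chi(\lambda_-)\ne\chi(\lambda_+)$. Otherwise $\varphi$ would be affine and positive on $\Re$, hence constant. Put

$$a=\sqrt{-\lambda_-\lambda_+},\qquad a'=\lambda_-+\lambda_+,\qquad M=\begin{pmatrix}0&aE\\aE&a'E\end{pmatrix},$$

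where $M$ acts on $(p,w)$. Its eigenvalues are $\lambda_-$ and $\lambda_+$, so every function of $M$ is a linear combination of $E$ and $M$. Hence

$$\varphi(M)_{pp}=\psi E,\qquad\chi(M)_{pw}=\psi'E,\qquad\psi>0,\qquad\psi'=a\,\frac{\chi(\lambda_+)-\chi(\lambda_-)}{\lambda_+-\lambda_-}\ne0.\tag{3.1}$$

Put $\kappa=-\psi'/\psi$. For a positive definite $H$ of order $n$, define

$$\Delta_j=(0,0,e_{j+1}-e_j,0),\qquad\pi_j(H)=-(H_{pp})^{-1}(H\Delta_j)_p,\qquad T_j(H)=\Delta_j+(\pi_j(H),0,0,0).$$

Thus $(HT_j(H))_p=0$. Put

$$K=\max\{\|H_1T_1(H_1)\|,\ 3\varphi(0)\}.$$

Let $V$ be the set of the $N+5$ vertices of a simplex in $\Re^N\times\Re^4$ that contains

$$\{(q,r)\mid\|q\|\le R+2,\ \|r\|\le K+1\},$$

and put $b=2\max\{\|r\|\mid(q,r)\in V\}$. None of these constants depends on the parameter $\varepsilon>0$, which is fixed at the end of this section.

**The program.** Define

$$\begin{aligned}Q_j(x)&=a\,p^Tw+\tfrac{a'}2\|w\|^2+\tfrac\varepsilon\kappa\,y_{j+2}F(0)^Tw+b\big[2y_{j-1}^2-(y_j-\varepsilon z)^2\big]-z^2,\\P_j(x)&=-aw+\tfrac\varepsilon\kappa\,y_{j+2}G(p)^Tw,\\S_j(x)&=\varepsilon z\,(y-\varepsilon ze_{j+1}),\end{aligned}$$

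and $f_{j,q,r}=Q_j+q^TP_j+r^TS_j$ for $(q,r)\in\Re^N\times\Re^4$. Let (P2) be the problem

$$\begin{array}{ll}\min&f_0(x):=z\\ \text{s.t.}&f_{j,q,r}(x)\le0,\qquad j=1,\dots,4,\quad(q,r)\in V,\\&-z\le0,\qquad\|x\|^2-(R+3)^2\le0.\end{array}$$

The following properties are immediate.

(a2) (P2) has a compact feasible set and $4N+22$ constraints of degree at most $\nu+1$.

(b2) Each point $(p,0,0,0)$ with $\|p\|\le R$ is a global solution and a KKT point.

Near these solutions, and for $q$ near $p$, the Hessian of $f_{j,q,r}$ is close to

$$B_j(p,r)=\begin{pmatrix}M&\Gamma\\\Gamma^T&Y\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0\\g\end{pmatrix}\begin{pmatrix}e_{j+2}\\0\end{pmatrix}^T,\qquad g=\frac\varepsilon\kappa F(p).\tag{3.2}$$

Here the two blocks of variables are $(p,w)$ and $(y,z)$, and $Y$ is the Hessian of the quadratic form

$$b\big[2y_{j-1}^2-(y_j-\varepsilon z)^2\big]-z^2+r^TS_j.$$

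The next lemma shows how $\varphi$ extracts the vector field from this matrix.

**Lemma 3.1** *There are $\mu>0$ and $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $\|p\|\le R+1$, $\|r\|\le K+1$ and every $j$, the matrix $H=\varphi(B_j(p,r))$ has these properties:*

*(i) its eigenvalues lie in $[2\mu,1/(2\mu)]$;*

*(ii) $\|HT_{j+1}(H)\|\le2\varphi(0)$;*

*(iii) $\pi_{j+1}(H)=\gamma_0\,\varepsilon F(p)$ for some $\gamma_0\in[\frac12,2]$.*

**Proof:** In this proof the $O$-constants are independent of $\varepsilon$, $p$ and $r$. Write $B=B_j(p,r)$. We have $g=O(\varepsilon)$ and $Y=Y_0+O(\varepsilon)$, where $Y_0$ is diagonal with entries $4b,-2b,0,0,-2$ at $y_{j-1},y_j,y_{j+1},y_{j+2},z$.

Partition $H$ as in (3.2). Apply Lemma 2.1 to compare $B$ first with $\mathrm{diag}(M,Y_0)$ and then with $\mathrm{diag}(M,Y)$. This gives

$$H_{11}=\varphi(M)+O(\varepsilon),\qquad H_{22}=\varphi(Y_0)+O(\varepsilon),\qquad H_{12}=O(\|g\|),\tag{3.3}$$

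and (i) follows.

Let $\delta=(e_{j+2}-e_{j+1},0)\in\Re^5$. Since $Y_0\delta=0$,

$$Y\delta=O(\varepsilon),\qquad H_{22}\delta=\varphi(0)\delta+O(\varepsilon).\tag{3.4}$$

Hence $\pi_{j+1}(H)=O(\varepsilon)$ and $HT_{j+1}(H)=\varphi(0)\Delta_{j+1}+O(\varepsilon)$. As $\|\Delta_{j+1}\|=\sqrt2$, this proves (ii).

The upper right block of the identity $BH=HB$ is

$$MH_{12}+\Gamma H_{22}=H_{11}\Gamma+H_{12}Y.$$

Apply it to $\delta$, and note that $\Gamma\delta=(0,g)=:\hat g$. By (3.3) and (3.4),

$$MH_{12}\delta=(\varphi(M)-\varphi(0)E)\hat g+O(\varepsilon\|g\|).$$

Since $M$ is invertible, $H_{12}\delta=\chi(M)\hat g+O(\varepsilon\|g\|)$. Together with (3.1) and (3.3), this yields

$$\pi_{j+1}(H)=\kappa g+O(\varepsilon\|g\|).\tag{3.5}$$

It remains to see that $\pi_{j+1}(H)$ is exactly a multiple of $g$. The subspace of vectors whose $p$- and $w$-blocks are multiples of $g$ is invariant under $B$. It is therefore invariant under $H$, which is a polynomial in $B$. It contains $\Delta_{j+1}$ and $(g,0,0,0)$, so $(H\Delta_{j+1})_p$ and $H_{pp}g$ are multiples of $g$. Hence so is $\pi_{j+1}(H)$. Since $\kappa g=\varepsilon F(p)$, (3.5) now gives (iii) for small $\varepsilon$. Q.E.D.

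Decrease $\mu$, if necessary, so that the eigenvalues of $H_1$ lie in $[\mu,1/\mu]$. Choose a Lipschitz function $\zeta:\Re^N\to[0,1]$ that equals 1 for $\|p\|\le R+\frac12$ and 0 for $\|p\|\ge R+\frac34$. Let $\Lambda$ be a Lipschitz constant of $\zeta F$. We now fix $\varepsilon\in(0,\varepsilon_0]$ with

$$\varepsilon\le\tfrac12,\qquad8K\varepsilon\le1,\qquad6b\varepsilon^2\le1,\qquad8\Lambda\varepsilon^2\le1.\tag{3.6}$$

This completes the definition of (P2).

## 4. One iteration

For a small $\bar z\in(0,1]$, let

$$U_j=\{x\mid\|p\|\le R+1,\ \|w\|\le z^3,\ \|y-\varepsilon ze_j\|\le z^2,\ 0<z\le\bar z\}.$$

Let $\mathcal H_j$ be the set of symmetric matrices $H$ with eigenvalues in $[\mu,1/\mu]$ and $\|HT_j(H)\|\le K$. Then $H_1\in\mathcal H_1$.

From now on the $O$-constants may depend on everything fixed in Section 3, including $\varepsilon$. They do not depend on $x$, $H$ or $\bar z$. We shall decrease $\bar z$ finitely many times.

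Put $\Theta_i(\eta)=2\eta_{i-1}^2-(\eta_i-1)^2$. The square bracket in $Q_i$ equals $\varepsilon^2z^2\Theta_i(y/(\varepsilon z))$.

**Lemma 4.1** *If $\bar z$ is small enough, then every point of $U_j$ is feasible. This remains true if the bound on $\|p\|$ is relaxed to $R+2$.*

**Proof:** The last two constraints clearly hold. For $(q,r)\in V$ and any $i$,

$$f_{i,q,r}(x)=-z^2+\varepsilon^2z^2\big[r^T(e_j-e_{i+1})+b\,\Theta_i(e_j)\big]+O(z^3).$$

The bracket is at most $3b$. By (3.6), $f_{i,q,r}(x)\le-\frac12z^2+O(z^3)<0$. Q.E.D.

**Proposition 4.1** *If $\bar z$ is small enough, then the following holds for all $x\in U_j$ and $H\in\mathcal H_j$. The subproblem (2.1) at $x$, with matrix $H$ and unit weights, has unique multipliers $u$, and $(d,v,u)$ depends continuously on $(x,H)$. Put*

$$x^+=x+d,\qquad H^+=\varphi\Big(\sum_{i\in I^0}u_i\nabla^2f_i(x^+)\Big).$$

*Then:*

*(i) $d=\varepsilon zT_j(H)+O(z^2)$ and $v=d_z=-z^2+O(z^3)$;*

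*(ii) $\|w^+\|\le(z^+)^3$, $\|y^+-\varepsilon z^+e_{j+1}\|\le(z^+)^2$, and Step 3 accepts $t=1$;*

*(iii) $H^+\in\mathcal H_{j+1}$ and $\pi_{j+1}(H^+)=\gamma\varepsilon F(p)+O(z)$, where $\gamma\in[\frac12,2]$ is a continuous function of $(x,H)$.*

**Proof:** We first solve the equations that hold if the index 0 and the constraints $f_{j,q,r}$, $(q,r)\in V$, are active in (2.1). We then verify the rest of (2.2).

*The linear system.* Write $Q,P,S$ for $Q_j,P_j,S_j$ at $x$, and let a prime denote a Jacobian. Consider the following equations in $(d,\tau,\alpha,\beta)\in\Re^n\times\Re\times\Re^N\times\Re^4$:

$$d_z=Q+\nabla Q^Td,\tag{4.1}$$

$$P+P'd=0,\tag{4.2}$$

$$(\varepsilon z)^{-1}(S+S'd)=0,\tag{4.3}$$

$$Hd+\tau\nabla f_0+(1-\tau)\nabla Q+(P')^T\alpha+(\varepsilon z)^{-1}(S')^T\beta=0.\tag{4.4}$$

On $U_j$ we have

$$\begin{gathered}Q=-z^2+O(z^3),\qquad\nabla_pQ=O(z^3),\qquad\nabla_wQ=ap+O(z^2),\\\nabla_yQ=O(z^2),\qquad\partial_zQ=-2z+O(z^2).\end{gathered}\tag{4.5}$$

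The map $P$ is linear in $w$, with $\partial_wP=-aE+O(z^2)$, and its other first derivatives are $O(z^3)$. Also

$$(\varepsilon z)^{-1}S'd=d_y+(y/z-2\varepsilon e_{j+1})d_z.$$

The system has the matrix $\begin{pmatrix}H&J^T\\J&0\end{pmatrix}$, where $J$ has the block rows $(\nabla f_0-\nabla Q)^T$, $P'$ and $(\varepsilon z)^{-1}S'$. Both $J$ and the right-hand side are bounded. The square submatrix of $J$ formed by the $(w,y,z)$-columns is within $O(z)$ of the map

$$(d_w,d_y,d_z)\mapsto\big(d_z-ap^Td_w,\ -ad_w,\ d_y+\varepsilon(e_j-2e_{j+1})d_z\big),$$

which has a uniformly bounded inverse. Hence $JH^{-1}J^T$ is uniformly positive definite. The system therefore has a unique solution, which is $O(1)$ and continuous in $(x,H)$.

*The direction.* Equation (4.2) gives

$$w+d_w=O(z^3\|d\|),\tag{4.6}$$

so $d_w=O(z^3)$. Then (4.1) and (4.5) give $d_z=O(z^2)$. Equation (4.3) can be written as

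$$y+d_y-\varepsilon(z+d_z)e_{j+1}=-\frac{d_z}z\,(y-\varepsilon ze_{j+1}).\tag{4.7}$$

Hence $d_y=\varepsilon z(e_{j+1}-e_j)+O(z^2)$. Returning to (4.1), we obtain $d_z=-z^2+O(z^3)$. The $p$-block of (4.4) gives $(Hd)_p=O(z^3)$, so $d_p=\varepsilon z\pi_j(H)+O(z^2)$. Thus $d$ and $v:=d_z$ satisfy the estimates in (i), and

$$\|Hd\|\le K\varepsilon z+O(z^2).$$

*The multipliers.* The $y$-block of (4.4) gives $\|\beta\|\le K\varepsilon z+O(z^2)$. The $z$-block is

$$(Hd)_z+\tau+(1-\tau)(-2z+O(z^2))+(y/z-2\varepsilon e_{j+1})^T\beta=0.$$

It shows first that $\tau=O(z)$, and then that

$$|\tau-2z|\le(1+3\varepsilon)K\varepsilon z+O(z^2).$$

By (3.6), $z\le\tau\le3z$. The $w$-block now gives $\alpha=p+O(z)$. Put

$$\bar q=\frac\alpha{1-\tau},\qquad\bar r=\frac\beta{\varepsilon z(1-\tau)}.$$

Then $\bar q=p+O(z)$ and $\|\bar r\|\le K+O(z)\le K+1$. Hence $(\bar q,\bar r)$ lies in the simplex with vertex set $V$.

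Let $u_0=\tau$. For $(q,r)\in V$, let $u_{j,q,r}$ be $1-\tau$ times the corresponding barycentric coordinate of $(\bar q,\bar r)$. Let all other multipliers be zero. Then $u\ge0$, its components sum to 1, and (4.4) is the first equation of (2.2). By (4.1)-(4.3), $\ell_0(d)=\ell_{j,q,r}(d)=v$ for all $(q,r)\in V$.

*The inactive constraints.* Let $i\ne j$ and $(q,r)\in V$. The estimates for $d$ give

$$\ell_{i,q,r}(d)-v=\varepsilon^2z^2\Big(r^T(e_{j+1}-e_{i+1})+b\big[\Theta_i(e_j)+\nabla\Theta_i(e_j)^T(e_{j+1}-e_j)\big]\Big)+O(z^3).$$

For $i=j+1$ we have $\Theta_i(e_j)=1$ and $\nabla\Theta_i(e_j)=4e_j+2e_{j+1}$. For $i=j+2$ and $i=j+3$ we have $\Theta_i(e_j)=-1$ and $\nabla\Theta_i(e_j)=2e_i$. In all three cases the square bracket equals $-1$. Since $\|r\|\le b/2$,

$$\ell_{i,q,r}(d)-v\le-\big(1-\tfrac1{\sqrt2}\big)b\,\varepsilon^2z^2+O(z^3)<0.$$

The linearization of $-z$ equals $-z+O(z^2)$, and that of the ball constraint is at most $-8+O(z)$. Both are less than $v$.

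Thus (2.2) holds, and $(d,v)$ solves (2.1). This proves (i).

Any multiplier vector $\tilde u$ vanishes on the inactive constraints. Hence

$$\Big(\tilde u_0,\ \sum_V\tilde u_{j,q,r}\,q,\ \varepsilon z\sum_V\tilde u_{j,q,r}\,r\Big)$$

solves (4.4) for the same $d$. Since $J^T$ is injective and $V$ is affinely independent, $\tilde u=u$.

*The new point.* By (4.6) and (i), $w^+=O(z^4)$. By (4.7) and (i),

$$\|y^+-\varepsilon z^+e_{j+1}\|\le\sqrt2\,\varepsilon z^2+O(z^3).$$

Since $z^+=z+O(z^2)$ and $\sqrt2\,\varepsilon<1$, the two inequalities in (ii) follow. Also $0<z^+<z$ and $\|p^+\|\le R+2$, so $x^+$ is feasible by Lemma 4.1. As $f_0$ is linear, the unit step is accepted.

*The new matrix.* The function $f_{j,q,r}$ is affine in $(q,r)$, so

$$\sum_{i\in I^0}u_i\nabla^2f_i(x^+)=(1-\tau)\nabla^2f_{j,\bar q,\bar r}(x^+).$$

The only term of $f_{j,\bar q,\bar r}$ whose Hessian can vary is

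$$\tfrac\varepsilon\kappa\,y_{j+2}\,w^T\big(F(0)+G(p)\bar q\big).$$

At $x^+$, its mixed derivative in $w$ and $y_{j+2}$ is $\frac\varepsilon\kappa F(p)+O(z)$. Its other second derivatives are $O(z)$, because $w^+$ and $y^+$ are $O(z)$. The sum above is therefore $B_j(p,\bar r)+O(z)$. By Lemma 2.1,

$$H^+=H^\circ+O(z),\qquad H^\circ:=\varphi(B_j(p,\bar r)).$$

The map $\pi_{j+1}$ is Lipschitz on the matrices with eigenvalues in $[\mu,1/\mu]$. Hence Lemma 3.1 and $K\ge3\varphi(0)$ give $H^+\in\mathcal H_{j+1}$ and $\pi_{j+1}(H^+)=\gamma_0\varepsilon F(p)+O(z)$.

The number $\gamma_0$ need not be continuous where $F(p)=0$, so we replace it by

$$\gamma=\frac{\varepsilon^{-1}F(p)^T\pi_{j+1}(H^\circ)+z^2}{\|F(p)\|^2+z^2}=\frac{\gamma_0\|F(p)\|^2+z^2}{\|F(p)\|^2+z^2}.$$

The first expression is continuous in $(x,H)$. The second shows that $\gamma\in[\frac12,2]$ and $|\gamma-\gamma_0|\,\|F(p)\|\le z/2$. This proves (iii). Q.E.D.

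## 5. The set of accumulation points

Let $\Phi_s$ be the flow of $\dot p=F(p)$. Let $\mathcal B$ be the set of all $\xi$ for which $\Phi_s(\xi)$ exists and satisfies $\|\Phi_s(\xi)\|\le R$ for every $s\ge0$. For $\xi\in\mathcal B$, let $\omega(\xi)$ be the set of accumulation points of $\Phi_s(\xi)$ as $s\to\infty$.

**Definition 5.1** A run of Algorithm 1($\varphi$) on (P2) *follows* $\xi\in\mathcal B$ if these conditions hold:

1. The run is infinite, its multipliers are unique, $t_k=1$ for all $k$, and (A1) and (A2) hold.
2. We have $kz_k\to1$ and $(w^k,y^k)=O(1/k)$.
3. There are times $0\le s_1\le s_2\le\cdots$ with $s_k\to\infty$ and $s_{k+1}-s_k\to0$ such that
$$\|p^k-\Phi_{s_k}(\xi)\|=O(1/k).$$

**Theorem 5.1** *Let $\varphi$ satisfy (A3). Let $F:\Re^N\to\Re^N$ be a polynomial map, let $R>0$, and let $H_1$ be symmetric positive definite of order $2N+5$. Apply Algorithm 1($\varphi$), with initial matrix $H_1$ and any $\sigma,\rho\in(0,1)$, to the corresponding problem (P2).*

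*(i) For each $\xi\in\mathcal B$ there is a feasible starting point whose run follows $\xi$.*

*(ii) If $\Omega\subseteq\mathcal B$ is nonempty and open in $\Re^N$, then there is a nonempty open subset of $\Re^n$ consisting of feasible starting points whose runs each follow some point of $\Omega$.*

*(iii) If a run follows $\xi$, then $Z=\omega(\xi)\times\{0\}$.*

**Proof:** *A damped recursion.* We first modify the iteration so that it is defined for all $k$ from every $x^1\in U_1$. Given $x^k\in U_k$ and $H_k\in\mathcal H_k$, with the indices of the sets read modulo 4, apply Proposition 4.1 and put

$$x^{k+1}=\big(p^k+\zeta(p^k)d_p,\ w^+,\ y^+,\ z^+\big),\qquad H_{k+1}=H^+,\qquad\gamma_k=\gamma.\tag{5.1}$$

For small $\bar z$ we have $\|d_p\|\le\frac14$. Since $\zeta$ vanishes for $\|p\|\ge R+\frac34$, it follows that $\|p^{k+1}\|\le R+1$. Thus $x^{k+1}\in U_{k+1}$ and $H_{k+1}\in\mathcal H_{k+1}$. Each of $x^k$, $H_k$ and $\gamma_k$ is a continuous function of $x^1$.

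By Proposition 4.1(i), for small $\bar z$,

$$\tfrac12z_k^2\le z_k-z_{k+1}\le\tfrac12z_k,\qquad\frac1{z_{k+1}}-\frac1{z_k}=1+O(z_k).\tag{5.2}$$

Hence $z_k\le2/k$ and $kz_k\to1$.

Put $h_1=0$ and $h_k=\varepsilon^2\gamma_{k-1}z_k$ for $k\ge2$, and let $s_k=\sum_{l<k}h_l$. Then $h_k\to0$ and $s_k\to\infty$. For $k\ge2$ we have $z_{k-1}\le2z_k$ and $p^k-p^{k-1}=O(z_k)$. Parts (i) and (iii) of Proposition 4.1 therefore give

$$p^{k+1}=p^k+h_k\,\zeta(p^k)F(p^k)+O(z_k^2),\qquad k\ge2.\tag{5.3}$$

*Shadowing.* Let $\Psi_s$ be the flow of the bounded Lipschitz field $\zeta F$. It is defined for all real $s$, and $\Psi_s$ has Lipschitz constant $e^{\Lambda|s|}$. Put

$$\eta_l=\|p^{l+1}-\Psi_{h_l}(p^l)\|.$$

Then $\eta_1=O(z_1)$, and (5.3) gives $\eta_l=O(z_l^2)$ for $l\ge2$. By (3.6) and (5.2),

$$\Lambda h_l\le\frac{z_l}4\le\frac{z_l-z_{l+1}}{2z_l}\le\frac12\log\frac{z_l}{z_{l+1}}.$$

Let $\xi^l=\Psi_{-s_l}(p^l)$. For $l\ge k$, the points $\Psi_{s_k}(\xi^{l+1})$ and $\Psi_{s_k}(\xi^l)$ are the images of $p^{l+1}$ and $\Psi_{h_l}(p^l)$ under $\Psi_{s_k-s_{l+1}}$. Hence

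$$\|\Psi_{s_k}(\xi^{l+1})-\Psi_{s_k}(\xi^l)\|\le e^{\Lambda(s_{l+1}-s_k)}\eta_l\le\Big(\frac{2z_k}{z_l}\Big)^{1/2}\eta_l.\tag{5.4}$$

Also, by (5.2),

$$\sum_{l\ge k}z_l^{3/2}\le2\sum_{l\ge k}\frac{z_l-z_{l+1}}{z_l^{1/2}}\le4z_k^{1/2}.\tag{5.5}$$

Taking $k=1$ in (5.4) and using (5.5) for the tails, we see that $\xi^l$ converges uniformly in $x^1\in U_1$. Its limit $\Xi(x^1)$ is therefore continuous. Summing (5.4) over $l\ge k$ gives

$$\|p^k-\Psi_{s_k}(\Xi(x^1))\|\le Cz_k,\qquad k\ge1,\tag{5.6}$$

with $C$ independent of $x^1$, $k$ and $\bar z$. Decrease $\bar z$ so that $C\bar z\le\frac12$. The case $k=1$ reads

$$\|p^1-\Xi(x^1)\|\le Cz_1\le\tfrac12.\tag{5.7}$$

Suppose now that $\Xi(x^1)\in\mathcal B$. Then $\Psi_s(\Xi(x^1))=\Phi_s(\Xi(x^1))$ for $s\ge0$, and (5.6) gives $\|p^k\|\le R+\frac12$. Thus $\zeta(p^k)=1$ for all $k$. The recursion (5.1) is then the run of Algorithm 1($\varphi$), and this run follows $\Xi(x^1)$.

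*Proof of (i).* Put $x(p)=(p,0,\varepsilon\bar ze_1,\bar z)$. By (5.7), the continuous map

$$p\mapsto\xi+p-\Xi(x(p))$$

sends the closed ball of radius $\frac12$ about $\xi$ into itself. By Brouwer's theorem it has a fixed point $p$, and then $\Xi(x(p))=\xi$.

*Proof of (ii).* The interior points $x^1$ of $U_1$ with $\mathrm{dist}(p^1,\Re^N\setminus\Omega)>Cz_1$ form a nonempty open set. They are feasible by Lemma 4.1, and $\Xi(x^1)\in\Omega$ by (5.7).

*Proof of (iii).* The orbit has bounded speed, $s_k\to\infty$ and $s_{k+1}-s_k\to0$. So the accumulation points of $\{\Phi_{s_k}(\xi)\}$ are exactly the points of $\omega(\xi)$. The same holds for $\{p^k\}$, and the other blocks of $x^k$ tend to zero. Q.E.D.

The following corollary answers question (I) in the negative, already for quadratic data. Such data have globally Lipschitz gradients, so they meet every smoothness assumption in [5].

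**Corollary 5.1** *Let $\varphi$ satisfy (A3), and let $H_1$ be symmetric positive definite of order 9. There is a program in $\Re^9$ with a linear objective, 30 constraints of degree at most 2 and a compact feasible set, which has the following property. From every point of a nonempty open set, Algorithm 1($\varphi$) takes only unit steps and satisfies (A1) and (A2), and $Z$ is a circle of radius greater than 1.*

**Proof:** Apply Theorem 5.1 with $F(p)=(-p_2,p_1)$, $R=2$ and $\Omega=\{p\mid1<\|p\|<2\}$. Q.E.D.

**Example 5.1** Let $N=2l$, and let $F$ rotate $l$ coordinate planes with rationally independent frequencies. Let $\Omega$ be a product of $l$ open annuli, and take $R$ large. The constraints of (P2) are again of degree at most 2. For an open set of starting points, $Z$ is a torus of dimension $l$.

**Example 5.2** Let $F$ be the Lorenz field

$$F(p)=\big(10(p_2-p_1),\ 28p_1-p_2-p_1p_3,\ p_1p_2-\tfrac83p_3\big).$$

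Tucker [17] proved that this field has a strange attractor. The attractor is compact and transitive, so it equals $\omega(\xi)$ for one of its points $\xi$. Choose $R$ so that the ball of radius $R$ contains it. Then (P2) has 11 variables and 34 constraints of degree at most 3. For a suitable starting point, $Z$ is the Lorenz attractor, placed in $\Re^3\times\{0\}$.

**Remark 5.1** Algorithm 2 of [5] replaces the line search by doubling weights whenever the unit step is rejected. No unit step is rejected above. With the same matrices, that algorithm therefore produces the same iterates.

**Remark 5.2** Theorem 5.1 has several limits.

- It uses the multipliers as normalized in (2.2). Since $u_0^k$ has order $1/k$, dividing by $u_0^k$ would give unbounded Hessians, and we do not treat that variant.
- It makes no claim about constant matrices, about adding a multiple of $E$ to the Hessian, or about quasi-Newton updates.
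- The motion along the orbit is slow, since $s_k$ has order $\log k$.
- The openness in (ii) concerns the starting point and not the data. Generic perturbations of semialgebraic constraints restore the MFCQ [6], and then Proposition 2.1 applies.

## 6. Large weights

Theorem 5.1 of [5] guarantees unit steps when the weights are large compared with the Lipschitz constants of the gradients. The weights in (2.3) need not be that large. We now show that large weights do not restore convergence if they are allowed to vary, even if they converge. We also show that, within a ball of solutions, compactness and connectedness are the only restrictions on $Z$.

**Theorem 6.1** *Let $c\ge1$, and let $Z_0$ be a nonempty compact connected subset of the closed unit ball of $\Re^N$. For problem (P1) there are a feasible $x^1$, weights $c_i^k\ge c/2$ with $c_i^k\to c$, and matrices $H_k\to E$ with eigenvalues in $[\frac13,3]$, such that Algorithm 1 takes only unit steps and $Z=Z_0\times\{0\}$.*

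**Proof:** Put

$$\eta=\frac1{10c},\qquad a_k=(\log(k+2))^{-1/4},\qquad\alpha_k=(-1)^k\eta a_k.$$

Let $c_1^k=c(1-\alpha_k)$ and $c_2^k=c(1+\alpha_k)$, and let the other weights equal $c$. For vectors $g^k$ with $\|g^k\|\le a_k<1$, to be chosen below, define $H_k$ by

$$d^TH_kd=\|d_p-d_yg^k\|^2+d_y^2+d_z^2.$$

Then $H_k\to E$. In a suitable orthonormal basis, $H_k$ differs from $E$ only in a $2\times2$ block with determinant 1 and trace at most 3. Its eigenvalues therefore lie in $[\frac13,3]$.

*One iteration.* Drop the index $k$, and suppose that $\|p\|\le1$, $0<z\le\eta$ and $|y|\le\eta z$. We claim that the solution of (2.1) is given, with $x^+=x+d$, by

$$z^+=\frac{z(1+z)}{1+2z},\qquad y^+=\frac{z(y+\alpha)}{1+2z},\qquad d_p=d_yg,\qquad cv=d_z=-\frac{z^2}{1+2z}.\tag{6.1}$$

These formulas give $0<z^+<z$, $|y^+|\le\eta z^+$ and $|d_y|\le2\eta z$. Hence $x^+$ is feasible, and $f_4(x^+)<-2$. Substitution gives

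$$\ell_0(d)=d_z,\qquad\ell_1(d)=(1-\alpha)d_z,\qquad\ell_2(d)=(1+\alpha)d_z,$$

so these three constraints of (2.1) are active. The other two are inactive, because $\ell_3(d)=-z^+<d_z$ and $\ell_4(d)\le f_4(x^+)<d_z$.

We have $Hd=(0,d_y,d_z)$. Put $u_3=u_4=0$, $D=u_1-u_2$ and $S=u_1+u_2$. The first two equations of (2.2) are equivalent to

$$D=-d_y/z,\qquad u_0=2zS-d_z-Dy,\qquad(1+2z)S=10\eta+\alpha D+d_z+Dy.$$

Here $|D|\le2\eta$, and

$$|\alpha D+d_z+Dy|\le3\eta^2+2\eta^3\le\eta.$$

Hence $S\ge7\eta>|D|$, so $u_1,u_2>0$. Also $u_0\ge14\eta z-2\eta^2z>0$. This proves the claim, and the unit step is accepted.

*Steering.* Start from $y_1=0$ and $z_1=\eta$. The sequences $\{y_k\}$ and $\{z_k\}$ given by (6.1) do not depend on the vectors $g^k$. Since $1/z_{k+1}-1/z_k=1/(1+z_k)$, we have $kz_k\to1$. Moreover,

$$d_y^k=y_{k+1}-y_k=(\alpha_k-\alpha_{k-1})z_k+O(z_k^2),\qquad|\alpha_k-\alpha_{k-1}|\ge2\eta a_k.$$

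So $|d_y^k|\ge\eta a_k/k$ for large $k$. The numbers $l_k=a_k|d_y^k|$ therefore tend to zero and have an infinite sum.

Fix $p^1\in Z_0$. If $Z_0$ is a single point, take $g^k=0$. Otherwise, for each integer $i\ge1$, choose a finite sequence in $Z_0$ that begins and ends at $p^1$, is $1/i$-dense in $Z_0$, and has consecutive points at most $1/i$ apart. Such a sequence exists because $Z_0$ is compact and connected. Join all these points in order by segments. The result is a path of infinite length in the unit ball, whose limit set is $Z_0$.

Let $p^k$ be the point of this path at arc length $l_1+\dots+l_{k-1}$. Since $l_k\to0$ and $\sum l_k=\infty$, the set of accumulation points of $\{p^k\}$ is $Z_0$. Put $g^k=(p^{k+1}-p^k)/d_y^k$, or $g^k=0$ if $d_y^k=0$. Then $\|g^k\|\le a_k$. By (6.1) and induction, Algorithm 1 generates the points $(p^k,y_k,z_k)$. Q.E.D.

**Remark 6.1** In (P1) every gradient has Lipschitz constant at most 3. If $c\ge36/(1-\sigma)$, then the weights in Theorem 6.1 meet the unit-step thresholds of [5, Theorem 5.1] at every iteration. By property (b1), positive definiteness in the FJ1-SSOSC cannot be weakened to semidefiniteness, even for quadratic data and in this regime.
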